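# RELATIVE-ERROR ATTENTION CORESETS VIA RANDOM WHITENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention coreset replaces a key–value cache by a few of its pairs, chosen before any query is seen. For covariance-valued attention, recent work bounds the additive error in operator norm, which gives little control of small eigenvalues or of the inverse. We ask for relative error: one weighted subset whose output lies within a factor $1\pm\varepsilon$ of the true output, in the positive semidefinite order, for every query of norm at most $\rho$. For keys in the unit ball of $\mathbb R^d$ and arbitrary positive semidefinite $m\times m$ values, we show that $O(mN_d(\rho)/\varepsilon^2)$ pairs suffice, where $N_d(\rho)=\min_{0\le t<1}e^{\rho(1-t)}(1-t^2)^{-d/2}\le e^\rho$. The bound has no logarithmic factor, does not depend on the cache length or on any condition number, and needs no centring of the keys. For $m\ge\varepsilon^{-2}$ we prove a lower bound of the same form with $N_{d-1}$ in place of $N_d$, which matches up to an absolute constant whenever $d\ge\rho$. An online rule serves every prefix of the context at a logarithmic extra cost, and we show that a logarithm is necessary.

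## 1 INTRODUCTION

An attention head answers a query by averaging the values in its key–value cache. Since the cache grows with the context, one would like to discard most of it while keeping every future answer accurate. Liberty et al. (2026) and Cohen (2026) showed how far this is possible for vector values. Anonymous (2026) treated symmetric matrix values, so that the head retrieves a covariance, and obtained additive error $\varepsilon$ in operator norm with $O(e^\rho(\omega+1+\sqrt{d\log(1+\rho)})/\varepsilon)$ pairs. There the keys are centred, the values have Frobenius norm at most one, and $\omega\le2\sqrt m$ is the spectral width of their span.

**Problem definition.** The cache holds keys $k_1,\dots,k_n$ in the unit ball of $\mathbb R^d$ and positive semidefinite (PSD) $m\times m$ values $M_1,\dots,M_n$. For weights $w\in[0,\infty)^n$, not all zero, put

$$A_w(q)=\sum_i w_ie^{q^\top k_i}M_i,\qquad B_w(q)=\sum_i w_ie^{q^\top k_i},\qquad \mathrm{Attn}_w(q)=\frac{A_w(q)}{B_w(q)}.$$

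We omit the subscript when all weights equal one, and write $\pm Y\preceq Z$ for $-Z\preceq Y\preceq Z$. Given $\rho>0$, we call $w$ an *$(\varepsilon,\lambda)$-coreset* if

$$\pm\big(\mathrm{Attn}_w(q)-\mathrm{Attn}(q)\big)\preceq\varepsilon\big(\mathrm{Attn}(q)+\lambda I\big)\qquad\text{for all }\|q\|\le\rho.\tag{1}$$

Its size $|w|$ is the number of nonzero weights. The main case is $\lambda=0$, where the error is purely relative.

Weights cannot be avoided. Suppose all keys coincide, one value is $e_2e_2^\top$, and the others are $e_1e_1^\top$. Then an unweighted $(\varepsilon,0)$-coreset needs $n/(1+\varepsilon)$ pairs.

**Why relative error.** A retrieved covariance is often inverted, for example to whiten a signal or to evaluate a Mahalanobis distance, and its small eigenvalues then matter most. In the EEG cache of Anonymous (2026), three of the 64 eigenvalues of the mean covariance hold 77% of the trace. The other 61 therefore average below 0.4% of it, and a modest additive error can exceed them. An $(\varepsilon,0)$-coreset preserves every eigenvalue and every quadratic form of the output and of its inverse within a factor $1\pm O(\varepsilon)$. It also remains valid after any linear change of the measured variables.

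**Spectral sparsification.** For one query, (1) is the classical problem of sparsifying a sum of PSD matrices, and $O(m/\varepsilon^2)$ terms suffice (Batson et al., 2012; de Carli Silva et al., 2016). These constructions first whiten the sum, that is, change coordinates so that it becomes the identity. A cache defines a continuum of sums $A(q)$, each with its own whitening, and they need not commute. This raises two questions. *How many more terms does it take to sparsify all of these sums at once? And can the terms be chosen as the tokens arrive?*

We answer both by whitening with respect to a *random* query and treating the randomness as a coordinate of a Hilbert space. All the sums $A(q)$ then become restrictions of one quadratic form of small trace, which is sparsified once.

**Main results.** The price of the query ball is

$$N_d=N_d(\rho):=\min_{0\le t<1}\ e^{\rho(1-t)}(1-t^2)^{-d/2}.$$

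It satisfies the following bounds (Appendix A.1), the second for $d\ge2$:

$$e^{\rho-\rho^2/(2d)}\le N_d\le\min\Big\{e^\rho,\ \big(e(1+\tfrac\rho d)\big)^{d/2}\Big\},\qquad 1\le N_{d-1}\le N_d\le N_{d-1}\sqrt{1+\tfrac{\rho}{d-1}}.\tag{2}$$

Define the *effective dimension* $m_\lambda$ as the supremum of $\operatorname{tr}\big(M(M+\lambda I)^+\big)$ over the convex hull of the values, where $^+$ is the pseudoinverse. Then $m_\lambda\le m$, and $m_\lambda\le\max_i\operatorname{tr}M_i/\lambda$ when $\lambda>0$. Throughout, $C$ and $c$ are positive absolute constants.

**Theorem 1 (Relative coreset).** *For every $\varepsilon\in(0,1]$ and $\lambda\ge0$, every cache has an $(\varepsilon,\lambda)$-coreset with*

$$|w|\le C\,N_d(\rho)\,(m_\lambda+1)\,\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt{m+d\log(2+\rho)}}{\varepsilon}\Big\}.$$

*The first bound is attained in randomised polynomial time, in real arithmetic.*

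As $\rho\to0$, the first bound becomes the classical one. For comparison, unit-trace values give outputs with an eigenvalue of at most $1/m$. The additive theorem for generic values thus certifies a constant relative error only at size $e^\rho m^{3/2}$ or more, growing with the condition number. Theorem 1 needs $O(mN_d)$ pairs at any condition number. With the key dimension $d=8$ of the EEG cache and $\rho=4,8,16$, the factor $N_d$ is about $22$, $146$ and $1.4\cdot10^3$, while $e^\rho$ is about $55$, $3\cdot10^3$ and $9\cdot10^6$.

**Theorem 2 (Lower bound).** *Let $d\ge2$, $m\ge5$ and $0<\varepsilon\le1/36$. For each bound below there is a cache, with centred keys and values of rank and Frobenius norm at most one, on which every $(\varepsilon,0)$-coreset satisfies it.*

*(a) For every $\rho>0$: $\ |w|\ge c\,N_{d-1}(\rho)\,m\min\{m,\varepsilon^{-2}\}$.*

*(b) If $\rho\ge2$, $d\ge C\rho^3$ and $e^{-\rho}\le\varepsilon\sqrt m\le1$: $\ |w|\ge c\,e^\rho m^{3/2}/\varepsilon$.*

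For $m\ge\varepsilon^{-2}$, the two theorems differ only by a constant and by one key dimension. Table 1 lists regimes in which they agree.

Table 1: Worst-case size of an $(\varepsilon,0)$-coreset for $d\ge2$ and $\varepsilon\le1/36$. The constants are absolute, except in the third row, where they depend on $d$ (Remark 1).

| Regime | Optimal size |
|---|---|
| $m\ge\varepsilon^{-2}$, $d\ge\rho^2$ | $\Theta(m\,e^\rho/\varepsilon^2)$ |
| $m\ge\varepsilon^{-2}$, $d\ge\rho$ | $\Theta(m\,N_d(\rho)/\varepsilon^2)$ |
| $m\ge\varepsilon^{-2}$, $d$ fixed | $\Theta(m\,(1+\rho)^{d/2}/\varepsilon^2)$ |
| As in Theorem 2(b), with $m\ge d\log(2+\rho)$ | $\Theta(m^{3/2}e^\rho/\varepsilon)$ |

Now let the pairs arrive in order. We call $w$ *causal* if, for every $\tau$, the weights $w_1,\dots,w_\tau$ form an $(\varepsilon,\lambda)$-coreset of the first $\tau$ pairs.

**Theorem 3 (Causal relative coresets).** *Let $\varepsilon,\lambda\in(0,1]$, and consider values with $0\preceq M_i\preceq I$.*

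*(a) A deterministic rule, which fixes $w_\tau$ from the first $\tau$ pairs alone, produces causal weights. For every $n$, the number of pairs it keeps among the first $n$ is at most*

$$C\,N_d(\rho)\,m\,\big(\rho+\log(2n/\lambda)\big)/\varepsilon^2.$$

*(b) Let $d\ge2$, $\varepsilon\le1/36$, $m\ge\varepsilon^{-2}$, $n\ge(m^2N_d)^2$ and $\lambda\le e^{-3\rho}/n$. On some sequence of $n$ pairs, all causal weights, even those chosen offline, satisfy $|w|\ge c\,N_{d-1}(\rho)\,m\log n/\varepsilon^2$.*

In the setting of (b), the bounds match when $d\ge\rho$ and $\lambda=e^{-3\rho}/n$, because then $\rho\le2\log N_d\le\log n$. The unweighted causal chains of Anonymous (2026) lose a further factor of up to $e^\rho$ when the running key mean drifts, and their online version assumes a sequence fixed in advance. Part (a) has no drift factor. Since it holds for every sequence, it also covers tokens generated from the compressed cache.

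## 2 THEORETICAL ANALYSIS

This section proves the central lemma and outlines the rest. Appendices A and B give the remaining proofs in full.

### 2.1 Preliminaries

**Normalisation.** Multiplying the keys by $\sqrt\rho$ and dividing the queries by $\sqrt\rho$ changes no output. From now on, keys and queries both lie in the ball of radius $\sqrt\rho$. We write $N=N_d(\rho)$, let $t$ be the minimiser in its definition, and put $s=(1+t)/(1-t)$. For a linear map $y$ into a Hilbert space, $y^*$ is its adjoint and $\|y\|_F^2=\operatorname{tr}y^*y$.

**Two families of features.** Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^d$, and define

$$\phi_x=s^{d/4}\exp\Big(-\tfrac{s-1}4\|g\|^2+\sqrt s\,x^\top g-\tfrac12\|x\|^2\Big),\qquad \chi_x=(1-t^2)^{-d/8}\exp\Big(\tfrac{\sqrt{1-t}}2\,x^\top h\Big).$$

The $\phi_x$ are the positive random features of Likhosherstov et al. (2022), which for $s=1$ are those of Choromanski et al. (2021). Put $R(x,x')=\mathbb E\chi_x\chi_{x'}$. Gaussian integration (Appendix A.1) gives

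$$\mathbb E\,\phi_x\phi_{x'}=e^{x^\top x'},\qquad R(x,x')\,\mathbb E\sqrt{\phi_x\phi_{x'}}=e^{x^\top x'/2},\qquad R(x,x)\le\sqrt N\ \text{ for }\|x\|^2\le\rho.\tag{3}$$

The first identity is the usual unbiasedness. The second says that the square roots of the features represent the square root of the kernel, up to a correction $R$ that is itself a PSD kernel.

### 2.2 Main challenges

**1) Centring does not bound a matrix from below.** Additive bounds use Jensen's inequality, which gives $B(q)\ge B(0)$ for centred keys. This has no matrix analogue: the centred keys $\pm k$ with values $e_1e_1^\top$ and $e_2e_2^\top$ give $A(q)=\operatorname{diag}(e^{q^\top k},e^{-q^\top k})$. Whitening by $A(0)$ and applying an additive bound therefore costs a second factor $e^\rho$. We whiten instead by the random matrix $\sum_i\phi_{k_i}M_i$, of which every $A(q)$ is a positive mixture.

**2) A union bound over queries costs the key dimension.** We lift the square roots $e^{q^\top k_i/2}M_i^{1/2}$ of the summands. A single operator inequality then covers all queries.

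**3) The whitening changes with the prefix.** The random matrix only increases as pairs arrive. Our selection rule needs nothing beyond this monotonicity.

### 2.3 Relative coresets from one lift

**Lemma 1 (Random whitening).** *Let $H_i\succeq M_i\succeq0$. Put $H(q)=\sum_ie^{q^\top k_i}H_i$ and $X=\sum_i\phi_{k_i}H_i$. There are linear maps $y_i$ and $z_q$ from $\mathbb R^m$ into a Hilbert space such that, for every $i$ and every query $q$,*

$$y_i^*z_q=e^{q^\top k_i/2}M_i^{1/2},\qquad z_q^*z_q\preceq H(q),\qquad\|y_i\|_F^2\le N\,\mathbb E\operatorname{tr}\big(\phi_{k_i}M_iX^+\big).$$

*Proof.* In the space of square-integrable $\mathbb R^m$-valued functions of $(g,h)$, put

$$y_iv=N^{1/4}\sqrt{\phi_{k_i}}\,\chi_{k_i}\,(X^+)^{1/2}M_i^{1/2}v,\qquad z_qu=N^{-1/4}\sqrt{\phi_q}\,\chi_q\,X^{1/2}u.\tag{4}$$

The range of $X$ contains that of $M_i$, so $M_i^{1/2}(X^+)^{1/2}X^{1/2}=M_i^{1/2}$. By the independence of $g$ and $h$, and by (3),

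$$\begin{aligned}
y_i^*z_q&=R(k_i,q)\,\mathbb E\sqrt{\phi_{k_i}\phi_q}\ M_i^{1/2}=e^{q^\top k_i/2}M_i^{1/2},\\
z_q^*z_q&=N^{-1/2}R(q,q)\,\mathbb E[\phi_qX]=N^{-1/2}R(q,q)\,H(q)\preceq H(q),\\
\|y_i\|_F^2&=N^{1/2}R(k_i,k_i)\,\mathbb E\operatorname{tr}\big(\phi_{k_i}M_iX^+\big)\le N\,\mathbb E\operatorname{tr}\big(\phi_{k_i}M_iX^+\big).
\end{aligned}$$

The last trace is at most $m$ because $\phi_{k_i}M_i\preceq X$, so the maps are well defined. □

For $H_i=M_i$ the lemma gives $\sum_i\|y_i\|_F^2\le mN$. Since $z_q(A(q)^+)^{1/2}$ is a contraction, it follows that

$$\sum_i\ \sup_q\ e^{q^\top k_i}\operatorname{tr}\big(M_iA(q)^+\big)\le mN.\tag{5}$$

So the leverage scores sum to at most $mN$ even if every pair picks its own query. To avoid the logarithms of sampling, we use the whole Gram matrix of the $y_i$. The next lemma is a variant of the online barrier method of Cohen et al. (2016a), stated for Gram matrices.

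**Lemma 2 (One-pass selection).** *Let $G_1,G_2,\dots$ be PSD matrices, where $G_\tau$ consists of $\tau\times\tau$ blocks of order $m$. Suppose that deleting the last block row and column of $G_\tau$ leaves a matrix $\preceq G_{\tau-1}$. Let $\sigma_\tau$ be the trace of the last diagonal block of $G_\tau$, and let $\eta\in(0,1]$. A deterministic rule chooses $w_\tau\ge0$ from $G_1,\dots,G_\tau$ so that, for every $\tau$:*

*(i) at most $8\eta^{-2}(1+\sum_{i\le\tau}\sigma_i)$ of $w_1,\dots,w_\tau$ are nonzero;*

*(ii) if $f=(f_1,\dots,f_\tau)\in(\mathbb R^m)^\tau$ and $b\ge0$ satisfy $ff^\top\preceq bG_\tau$, then $\big|\sum_{i\le\tau}(w_i-1)\|f_i\|^2\big|\le\eta(b+\|f\|^2)$.*

*Proof sketch of Theorem 1.* Append a diagonal entry $1$ to each value to carry the denominator. Apply Lemma 2 to the Gram matrix $(y_i^*y_j)$ and to $f_i=y_i^*z_qu$, for which $\|f_i\|^2=e^{q^\top k_i}u^\top M_iu$. This gives the first bound. For the second, balance the operators $y_iy_i^*$ by Banaszczyk's theorem (Appendix A.3).

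The theorem also applies to ordinary vector values. Let $\mu(q)$ and $\mathrm{Cov}(q)$ be their attention-weighted mean and covariance.

**Corollary 1 (Mean and covariance).** *For arbitrary $v_1,\dots,v_n\in\mathbb R^p$ and $\varepsilon\in(0,1]$, there are weights of size $O(pN_d/\varepsilon^2)$ such that, for all queries $q$ and all $u\in\mathbb R^p$,*

$$\pm\big(\mathrm{Cov}_w(q)-\mathrm{Cov}(q)\big)\preceq\varepsilon\,\mathrm{Cov}(q),\qquad\big|u^\top(\mu_w(q)-\mu(q))\big|\le\varepsilon\sqrt{u^\top\mathrm{Cov}(q)\,u}.$$

*If $\|v_i\|\le1$ and only $\|\mu_w(q)-\mu(q)\|\le\varepsilon$ is required, then $O(N_d/\varepsilon^2)$ pairs suffice, for every $p$.*

### 2.4 The bounds are tight

Our hard instance attaches the edges of a complete graph to each of $L$ keys. It combines the standard hard case for spectral sparsification (Batson et al., 2012) with the separated keys of Liberty et al. (2026). The sphere has room for $L\approx N_{d-1}$ keys, each of which receives a constant share of the attention paid to these keys by its own query. On average, each key must then retain $\Omega(m\min\{m,\varepsilon^{-2}\})$ edges. One extra pair, placed in a coordinate of its own, prevents a coreset from hiding errors in the denominator (Appendix A.5).

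### 2.5 Causal coresets and the online rule

*Proof sketch of Theorem 3.* At time $\tau$, build (4) from the first $\tau$ pairs and pass its Gram matrix to Lemma 2. For each fixed $g$, the resulting traces are controlled by ordinary online leverage scores, whose sum is at most a log-determinant. Averaging over $g$ gives (a). For (b), repeat the hard instance in phases of doubling length, each of which must be sparsified separately. The log-determinant bound and the geometric phases both follow Cohen et al. (2016a). The details are in Appendix B.

## 3 RELATED WORK

**Attention coresets.** The closest work is Anonymous (2026), from which we take the matrix-valued model and the requirement to serve every prefix. Its guarantees, like those of Liberty et al. (2026) and Cohen (2026), are additive and use unweighted subsets. Cohen's dimension-free bound is $O(e^{2\rho}/\varepsilon^2)$. Chen et al. (2026a) give nearly tight space bounds for streaming attention with a per-query guarantee. Chen et al. (2026b) use importance sampling, again per query, and bound the total sensitivity of the scalar attention weights by $O(e^\rho)$ without centring. Inequality (5) extends this to matrix values and refines it in the key dimension. We know of no earlier attention coreset with a relative guarantee in the PSD order.

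**Spectral sparsification.** Cohen et al. (2016b) replaced the dimension in the theorem of Batson et al. (2012) by the stable rank. Online sparsifiers are due to Cohen et al. (2016a), with a deterministic version by Braverman et al. (2020) and an analysis of sampling under adaptive inputs by Goranci et al. (2026). These works treat one sum, or the prefixes of one sum, and Lemma 2 belongs to the same line. The new step is Lemma 1, which reduces a ball of reweightings to that setting.

**Random features.** Positive features were introduced to estimate the softmax kernel by sampling (Choromanski et al., 2021; Likhosherstov et al., 2022). Here they only determine the geometry in which pairs are selected, and the coreset is evaluated with the exact kernel.

## 4 DISCUSSION AND CONCLUSION

**Limitations.** At language-model scale the bounds exceed any realistic cache: $N_{128}(54)\approx e^{43}$. Theorem 2 shows that this is inherent in a worst-case guarantee of the form (1). For $d\ll\rho$ the ratio $N_d/N_{d-1}$ is unbounded, and for $m<\varepsilon^{-2}$ we prove tightness only in the last row of Table 1. The online rule consults all earlier pairs and uses exact Gaussian integrals, so we claim no time or space bound for it. We report no experiments.

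**Conclusion.** Sparsifying a PSD sum under all softmax reweightings of radius $\rho$ costs a factor $N_d(\rho)\le e^\rho$ over sparsifying it once. This holds however the values are conditioned and whether or not they commute. For $m\ge\varepsilon^{-2}$, the factor cannot be reduced below a constant multiple of $N_{d-1}(\rho)$.

## A PROOFS OF THE OFFLINE RESULTS

### A.1 External facts and elementary identities

The following two facts are needed only for the second bound of Theorem 1.

**Fact 1 (Banaszczyk, 1998).** *Let $K$ be a convex body of standard Gaussian measure at least $1/2$ in a Euclidean space. Any finite family of vectors of norm at most one has a signed sum in $5K$.*

**Fact 2 (Dudley's inequality; Vershynin, 2018, Theorem 8.1.3).** *Let $(Z_a)_{a\in\mathcal T}$ be a centred Gaussian process with $\mathbb E(Z_a-Z_{a'})^2\le\|a-a'\|^2$. If $\mathcal N(\eta)$ is the covering number of $\mathcal T$ at radius $\eta$, then $\mathbb E\sup_aZ_a\le C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$.*

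*Proof of (2).* The minimiser satisfies $\rho=dt/(1-t^2)$. Hence

$$\rho(1-t)=\frac{dt}{1+t}\le\frac d2,\qquad\frac1{1-t^2}=1+\frac{t\rho}d\le1+\frac\rho d,\qquad s=1+\frac{2(1+t)\rho}d\le1+\frac{4\rho}d.\tag{6}$$

The first two estimates give $N_d\le(e(1+\rho/d))^{d/2}$, and the trial value $t=0$ gives $N_d\le e^\rho$. Also $\log N_d\ge\rho(1-t)+dt^2/2\ge\rho-\rho^2/(2d)$. The inequalities $1\le N_{d-1}\le N_d$ are immediate. For the last one, insert the minimiser for $d-1$ into the definition of $N_d$ and use (6) in dimension $d-1$. □

*Proof of (3).* For $a>0$ and $v\in\mathbb R^d$,

$$\mathbb E\exp\big(-\tfrac{a-1}2\|g\|^2+v^\top g\big)=a^{-d/2}e^{\|v\|^2/(2a)}.$$

Taking $a=s$ and $v=\sqrt s\,(x+x')$ gives the first identity. Taking $a=1$ gives

$$R(x,x')=(1-t^2)^{-d/4}e^{(1-t)\|x+x'\|^2/8},\tag{7}$$

so $R(x,x)\le(1-t^2)^{-d/4}e^{(1-t)\rho/2}=\sqrt N$ on the ball. Finally, $a=(s+1)/2$ and $v=\sqrt s\,(x+x')/2$ give

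$$\mathbb E\sqrt{\phi_x\phi_{x'}}=\Big(\frac{2\sqrt s}{s+1}\Big)^{d/2}\exp\Big(\frac{s\|x+x'\|^2}{4(s+1)}-\frac{\|x\|^2+\|x'\|^2}4\Big).$$

Since $2\sqrt s/(s+1)=\sqrt{1-t^2}$ and $s/(s+1)=1-(1-t)/2$, this equals $e^{x^\top x'/2}/R(x,x')$. □

### A.2 One-pass selection: proof of Lemma 2

*Set-up.* Add $I_m/(m\,i(i+1))$ to the $i$th diagonal block of every $G_\tau$. This preserves all hypotheses, including that of (ii), and increases $\sum_i\sigma_i$ by at most one. We may therefore assume $G_\tau\succ0$ and prove (i) without the term $1$.

Put $Q_\tau=G_\tau^{-1}+I$. If $G'$ is $G_\tau$ without its last block row and column, the block inversion formula gives $G_\tau^{-1}\succeq(G')^{-1}\oplus0\succeq G_{\tau-1}^{-1}\oplus0$. Hence

$$Q_\tau\succeq Q_{\tau-1}\oplus I_m.\tag{8}$$

Let $\Delta_\tau=\bigoplus_{i\le\tau}(w_i-1)I_m$. We shall maintain $\pm\Delta_\tau\prec\eta Q_\tau$. This implies (ii), because $ff^\top\preceq bG_\tau$ gives $f^\top G_\tau^{-1}f\le b$.

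*The potential.* For $\pm\Delta\prec D$, define

$$\Phi(D,\Delta)=2\log\det D-\log\det(D-\Delta)-\log\det(D+\Delta).$$

Diagonalising $D^{-1/2}\Delta D^{-1/2}$ shows that $\Phi\ge0$. It also shows that the gradient in $D$, namely $2D^{-1}-(D-\Delta)^{-1}-(D+\Delta)^{-1}$, is negative semidefinite. So $\Phi$ is nonincreasing in $D$.

Put $\Phi_\tau=\Phi(\eta Q_\tau,\Delta_\tau)$ and $\Phi_0=0$. We choose $w_\tau$ so that

$$\Phi_\tau+\tfrac{\eta^2}4\mathbf 1\{w_\tau\ne0\}\le\Phi_{\tau-1}+2\sigma_\tau.\tag{9}$$

Summing (9) then proves (i).

*Moving the barriers.* Write $D=\eta Q_\tau$, $\Delta=\Delta_{\tau-1}\oplus0$ and $P=0\oplus I_m$. By (8), $\pm\Delta\prec D$. Put

$$\gamma=\operatorname{tr}\big(P(D-\Delta)^{-1}\big)+\operatorname{tr}\big(P(D+\Delta)^{-1}\big)>0.$$

For $0<a<1$, let $D_a=D-a\eta P$. By (8), $D_a\succeq\eta Q_{\tau-1}\oplus(1-a)\eta I_m$, so $\Phi(D_a,\Delta)\le\Phi_{\tau-1}$. Also $D_a\succeq\eta G_\tau^{-1}$. Concavity of $\log\det$ gives

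$$\begin{aligned}
\log\det D-\log\det D_a&\le a\eta\operatorname{tr}(PD_a^{-1})\le a\sigma_\tau,\\
\log\det(D_a\pm\Delta)-\log\det(D\pm\Delta)&\le-a\eta\operatorname{tr}\big(P(D\pm\Delta)^{-1}\big).
\end{aligned}$$

Combining these and letting $a\to1$, we get

$$\Phi(D,\Delta)\le\Phi_{\tau-1}+2\sigma_\tau-\eta\gamma.\tag{10}$$

*Choosing the weight.* Let $\pi=2\gamma/\eta$. If $\pi\ge1$, take $w_\tau=1$. Then $\Delta_\tau=\Delta$ and $\eta^2/4\le\eta\gamma$, so (10) gives (9).

Otherwise, consider a random weight equal to $1/\pi$ with probability $\pi$ and to $0$ with probability $1-\pi$. The variable $x=w_\tau-1$ satisfies $\mathbb Ex=0$, $\mathbb Ex^2\le1/\pi$ and $|x|\le1/\pi$. Let $\alpha_j$ run over the eigenvalues of $(D-\Delta)^{-1}P$ and of $-(D+\Delta)^{-1}P$. They are real and $\sum_j|\alpha_j|=\gamma$, so $|x\alpha_j|\le\eta/2\le1/2$. Thus $\Delta_\tau=\Delta+xP$ satisfies $\pm\Delta_\tau\prec D$ for both outcomes.

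Using $-\log(1-v)\le v+v^2$ for $|v|\le1/2$,

$$\mathbb E\,\Phi_\tau-\Phi(D,\Delta)=-\mathbb E\sum_j\log(1-x\alpha_j)\le\gamma^2/\pi=\eta\gamma/2.$$

The mean of $\frac{\eta^2}4\mathbf 1\{w_\tau\ne0\}$ is also $\eta\gamma/2$. By (10), inequality (9) holds in expectation. The rule takes the outcome for which its left side is smaller. □

### A.3 Proof of Theorem 1

*Reduction to the numerator.* Apply Lemma 1 in dimension $m+1$ to

$$\hat M_i=M_i\oplus1,\qquad H_i=(M_i+\lambda I)\oplus1.\tag{11}$$

The matrix $\bar M=\sum_i\phi_{k_i}M_i/\sum_i\phi_{k_i}$ lies in the convex hull of the values, so

$$T:=\sum_i\|y_i\|_F^2\le N\,\mathbb E\big[\operatorname{tr}\big(\bar M(\bar M+\lambda I)^+\big)+1\big]\le N(m_\lambda+1).$$

Put $\delta=\varepsilon/3$. It suffices to find weights with

$$\pm\sum_i(w_i-1)e^{q^\top k_i}\hat M_i\preceq\delta H(q)\qquad\text{for all queries }q.\tag{12}$$

Indeed, the two diagonal blocks of (12) say that $\pm(A_w-A)\preceq\delta(A+\lambda BI)$ and $|B_w-B|\le\delta B$. Hence $B_w>0$ and

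$$\pm(\mathrm{Attn}_w-\mathrm{Attn})=\pm\frac{(A_w-A)-(B_w-B)\mathrm{Attn}}{B_w}\preceq\frac{2\delta}{1-\delta}(\mathrm{Attn}+\lambda I),$$

where $2\delta/(1-\delta)\le\varepsilon$.

*The first bound.* Apply Lemma 2 with $G_\tau=(y_i^*y_j)_{i,j\le\tau}$ and $\eta=\delta/2$. Fix $q$ and $u$, and put $f_i=y_i^*z_qu$ and $b=u^\top H(q)u$. For any $v=(v_i)_i$, Lemma 1 and Cauchy–Schwarz give

$$(v^\top f)^2=\Big\langle\sum_iy_iv_i,\ z_qu\Big\rangle^2\le b\,v^\top G_nv.$$

So $ff^\top\preceq bG_n$. Moreover, $\|f_i\|^2=e^{q^\top k_i}u^\top\hat M_iu$, and hence $\|f\|^2\le b$. Lemma 2 now yields (12) with $|w|\le288(1+T)/\varepsilon^2$.

*Running time.* If $N\ge n$, keep every pair. Otherwise put $n'=n(m+1)$. By (4), $G_n=\mathbb E\,G(g)$, where $G(g)$ has blocks

$$\sqrt N\,R(k_i,k_j)\sqrt{\phi_{k_i}\phi_{k_j}}\ \hat M_i^{1/2}X^+\hat M_j^{1/2}.$$

This matrix is PSD, being a Gram matrix of functions of $h$, and its trace is at most $N(m_\lambda+1)\le n'$. The average $\tilde G$ of $100(n')^4$ independent copies therefore satisfies $\mathbb E\|\tilde G-G_n\|_F^2\le1/(100(n')^2)$. With probability at least $0.99$, the matrix $\tilde G+I/n'$ dominates $G_n$. Its trace is at most $N(m_\lambda+1)+1$, so we may run Lemma 2 on its leading submatrices.

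*The second bound: the test set.* Let $\mathcal Z$ be the set of unit vectors $z_qu/\|z_qu\|$, and let $\mathcal T=\{\pm z\otimes z:z\in\mathcal Z\}$, with the Hilbert–Schmidt norm. Whether $z_qu$ vanishes does not depend on $q$.

Fix $u$ with $z_qu\ne0$, and put $\psi(q)=\log u^\top H(q)u$. Let $\bar q=(q+q')/2$. From (7) and the identity $\sqrt{\phi_q\phi_{q'}}=\phi_{\bar q}\,e^{-\|q-q'\|^2/8}$, we get

$$\frac{\langle z_qu,z_{q'}u\rangle}{\|z_qu\|\,\|z_{q'}u\|}=\exp\Big(-\frac{2-t}8\|q-q'\|^2+\psi(\bar q)-\frac{\psi(q)+\psi(q')}2\Big).$$

The Hessian of $\psi$ is the covariance of a distribution on the keys, so it is at most $\rho I$. The right side is therefore at least $e^{-(2+\rho)\|q-q'\|^2/8}$, and the two unit vectors are within distance $\frac12\sqrt{2+\rho}\,\|q-q'\|$.

For $\eta\in(0,1]$, take an $\eta/\sqrt{2+\rho}$-net of the query ball. For each net point $q$, take an $\eta/2$-net of the unit sphere in the range of $z_q$. Together these form an $\eta$-net of $\mathcal Z$ of size at most $(3(2+\rho)/\eta)^d(5/\eta)^{m+1}$. The map $z\mapsto z\otimes z$ is $2$-Lipschitz on unit vectors.

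Put $Y_i=y_iy_i^*$, and let $\Xi$ be a standard Gaussian vector of the finite-dimensional space $E=\operatorname{span}\{Y_i\}$. Fact 2 gives

$$\mathbb E\sup_{Z\in\mathcal T}\langle\Xi,Z\rangle\le W:=C\sqrt{m+d\log(2+\rho)}.$$

By Markov's inequality, the symmetric convex set

$$K=\Big\{(Y,x)\in E\oplus\mathbb R:\ \sup_{Z\in\mathcal T}\langle Y,Z\rangle\le4W,\ |x|\le4\Big\}$$

has Gaussian measure at least $1-\frac14-\frac1{16}$. Fact 1 thus applies to its intersection with a sufficiently large ball.

*The second bound: rounding.* We use the digit-by-digit rounding of Lovász et al. (1986). Put $\theta=\delta/(30W)$, and choose dyadic rationals $a_i$ with $\|y_i\|_F^2\le\theta a_i\le2\|y_i\|_F^2$. They are positive because $\hat M_i\ne0$. The vectors $v_i=(Y_i/(\theta a_i),1)/\sqrt2$ have norm at most one.

Start from the coefficients $a_i$. When all coefficients are multiples of $2^{-j}$, with $j\ge1$, apply Fact 1 to those $v_i$ whose coefficient is an odd multiple. Change these coefficients by $\pm2^{-j}$ according to the signs. They remain nonnegative and become multiples of $2^{-j+1}$. The process ends with integers $a_i'\ge0$ such that

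$$\sum_i(a_i'-a_i)v_i\in\sum_{j\ge1}2^{-j}\cdot5K\subseteq5K.$$

Set $w_i=a_i'/a_i$. The first component gives $|\sum_i(w_i-1)\|y_i^*z\|^2|\le20\sqrt2\,W\theta\le\delta$ for all $z\in\mathcal Z$. By Lemma 1, this implies (12). The second component gives $|w|\le\sum_ia_i'\le60WT/\delta+29$. □

### A.4 Proof of Corollary 1

Apply Theorem 1 with $\lambda=0$ to $M_i=(1,v_i)(1,v_i)^\top$. Fix $q$ and $u$, and write $\mathbb E$ and $\mathbb E_w$ for the two attention averages. Put $x=u^\top(v-\mu(q))$ and $\beta=(\mathbb Ex^2)^{1/2}$. By (1),

$$\big|\mathbb E_w(x+a)^2-(\beta^2+a^2)\big|\le\varepsilon(\beta^2+a^2)\qquad\text{for all }a\in\mathbb R.$$

Minimising $\mathbb E_w(x+a)^2$ over $a$ gives the covariance bound. Subtracting the cases $a=\beta$ and $a=-\beta$ gives $4\beta|\mathbb E_wx|\le4\varepsilon\beta^2$, which is the bound on the mean when $\beta>0$. If $\beta=0$, then $x$ vanishes on every pair.

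If $\|v_i\|\le1$, take $\lambda=1$ and accuracy $\varepsilon/3$ instead. Then $m_\lambda\le2$ and $\mathrm{Attn}+I\preceq3I$, so $\|\mathrm{Attn}_w-\mathrm{Attn}\|_{\rm op}\le\varepsilon$. The vector $\mu_w-\mu$ is a block of this difference. □

### A.5 Lower bound: proof of Theorem 2

Put $\nu=m-1\ge4$. For points $x_1,\dots,x_L$ in the ball of radius $\sqrt\rho$, define

$$\kappa_{jl}=e^{-\|x_j-x_l\|^2/2},\qquad r_j=\sum_l\kappa_{jl}\ge1,\qquad r=\max_jr_j.$$

The *graph block* on these points has one pair for each $l\le L$ and each $1\le a<b\le\nu$. Its key is $x_l$ and its value is $\frac12e^{-\|x_l\|^2/2}(e_a+e_b)(e_a+e_b)^\top$. The *anchor* is the pair with index $0$, key $0$ and value $e_me_m^\top$.

**Lemma 3 (The anchor).** *Suppose a cache contains the anchor and all its other values vanish on $e_m$. If $w$ is an $(\varepsilon,0)$-coreset with $\varepsilon\le1/3$, then $w_0>0$. After rescaling to $w_0=1$, we have $\pm(A_w-A)\preceq3\varepsilon A$ for every query.*

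*Proof.* The $(m,m)$ entry of (1) says that $w_0B/B_w\in[1-\varepsilon,1+\varepsilon]$. So $w_0>0$. For $w_0=1$, the matrix $A_w=B_w\mathrm{Attn}_w$ lies between $\frac{1-\varepsilon}{1+\varepsilon}A$ and $\frac{1+\varepsilon}{1-\varepsilon}A$. □

**Lemma 4 (The graph block).** *Suppose weights on a graph block satisfy $\pm(A_w-A)\preceq\delta A$ at the queries $x_1,\dots,x_L$, with $\delta\le1/2$. Then:*

*(i) $|w|\ge c\,r^{-4}L\nu\min\{\nu,\delta^{-2}\}$;*

*(ii) if $\kappa\succeq\alpha I$ with $\alpha>0$, at most $2\alpha^{-2}\delta^2r^2\nu^3L$ weights vanish.*

*Proof.* Put $\bar w_{jab}=\sum_l\kappa_{jl}w_{lab}\ge w_{jab}$. Then

$$2e^{-\|x_j\|^2/2}A_w(x_j)=\sum_{a<b}\bar w_{jab}(e_a+e_b)(e_a+e_b)^\top.$$

For unit weights this matrix is $r_j((\nu-2)I+\mathbf 1\mathbf 1^\top)$ on the first $\nu$ coordinates, and its norm is at most $2r\nu$. The difference of the two matrices thus has operator norm at most $2\delta r\nu$ and squared Frobenius norm at most $4\delta^2r^2\nu^3$. Its off-diagonal entries give

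$$\sum_{a<b}(\bar w_{jab}-r_j)^2\le2\delta^2r^2\nu^3.\tag{13}$$

Summed over $j$, the left side equals $\sum_{a<b}\|\kappa(w_{\cdot ab}-\mathbf 1)\|^2$. This is at least $\alpha^2$ times the number of zero weights, which proves (ii).

For (i), inequality (13) gives

$$\sum w_{jab}^2\le\sum\bar w_{jab}^2\le Lr^2(4\delta^2\nu^3+\nu^2).$$

Comparing traces gives $\sum_{a<b}\bar w_{jab}\ge\frac12\binom\nu2$ for each $j$. Since $\kappa$ has column sums at most $r$, it follows that $\sum w_{lab}\ge L\binom\nu2/(2r)$. Now use $|w|\ge(\sum w_{lab})^2/\sum w_{lab}^2$. □

**Lemma 5 (Separated keys).** *For $d\ge2$, there are $L=\lceil N_{d-1}\rceil$ points on the sphere of radius $\sqrt\rho$ with $r\le7$.*

*Proof.* For two independent uniform points, $\kappa_{12}=e^{\rho(\xi-1)}$, where $\xi$ has density proportional to $(1-\xi^2)^{(d-3)/2}$. If we write $\xi=\tanh v$, then $v$ has density proportional to $(\cosh v)^{-(d-1)}$.

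Let $t_0=\tanh v_0$ be the minimiser for $N_{d-1}$, so that $\rho=(d-1)t_0/(1-t_0^2)$. We have $\cosh(v-v_0)/\cosh v=(1-t_0\xi)/\sqrt{1-t_0^2}$. Translation invariance of the integral over $v$ therefore gives

$$\mathbb E\Big(\frac{\sqrt{1-t_0^2}}{1-t_0\xi}\Big)^{d-1}=1.$$

Moreover,

$$1-t_0\xi=(1-t_0^2)\Big(1-\frac{\rho(\xi-t_0)}{d-1}\Big)\le(1-t_0^2)\,e^{-\rho(\xi-t_0)/(d-1)}.$$

Hence $1\ge(1-t_0^2)^{-(d-1)/2}\,\mathbb Ee^{\rho(\xi-t_0)}=N_{d-1}\,\mathbb E\kappa_{12}$.

Draw $2L$ independent points. The expected off-diagonal sum of a row is at most $(2L-1)/N_{d-1}\le3$. In some outcome, therefore, at least $L$ rows have off-diagonal sum at most $6$. Keep $L$ of the corresponding points. □

*Proof of Theorem 2.* Take the anchor and a graph block. For each pair of the block, add a pair with the opposite key and value zero. This centres the keys without changing any numerator. By Lemma 3, every $(\varepsilon,0)$-coreset satisfies, after rescaling, the hypothesis of Lemma 4 with $\delta=3\varepsilon$.

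*Part (a).* Use the points of Lemma 5 in Lemma 4(i).

*Part (b).* Let $c_1\le1$ be a small constant. If $\varepsilon\sqrt m>c_1$, part (a) suffices, since $N_{d-1}\ge e^{\rho-1}$ by (2). Otherwise put

$$L=\big\lceil c_1e^\rho/(\varepsilon\sqrt m)\big\rceil\in[e^\rho,2e^{2\rho}].$$

For $d\ge C\rho^3$, there are $L$ unit vectors whose Gram matrix $\Gamma$ has off-diagonal entries of magnitude at most $e^{-6}/\rho$. Indeed, normalised random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Let the $x_l$ be these vectors multiplied by $\sqrt\rho$. Then

$$r\le1+2Le^{-\rho}\le\frac{6c_1}{\varepsilon\sqrt m},\qquad\kappa=\sum_{j\ge0}e^{-\rho}\frac{\rho^j}{j!}\,\Gamma^{\circ j},$$

where the entrywise powers $\Gamma^{\circ j}$ are PSD.

For $j\ge\rho/2$, the off-diagonal absolute row sums of $\Gamma^{\circ j}$ are at most $2e^{2\rho}e^{-3\rho}\le\frac12$, so $\Gamma^{\circ j}\succeq I/2$. By the Paley–Zygmund inequality, these $j$ carry Poisson mass at least $\rho/(4(\rho+1))\ge1/6$. Thus $\kappa\succeq I/12$.

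Lemma 4(ii) now bounds the number of zero weights by $Cc_1^2\nu^2L$, which is at most half of the block when $c_1$ is small. Hence $|w|\ge\frac12L\binom\nu2\ge c\,e^\rho m^{3/2}/\varepsilon$. □

**Remark 1 (Fixed key dimension).** Take the $x_l$ to be the integer points of the ball. Then $L\ge c_d(1+\rho)^{d/2}$ and $r\le(\sum_{j\in\mathbb Z}e^{-j^2/2})^d\le3^d$. Lemmas 3 and 4(i), together with Theorem 1 and (2), give the third row of Table 1.

## B PROOFS FOR SECTION 2.5: CAUSAL CORESETS

### B.1 Proof of Theorem 3(a)

*The rule.* Use the matrices (11), which now satisfy $\lambda I\preceq H_i\preceq2I$. Put $X_\tau=\sum_{i\le\tau}\phi_{k_i}H_i$, and let $G_\tau$ be the Gram matrix of the maps $y_1,\dots,y_\tau$ in (4), built with $X=X_\tau$. Explicitly,

$$v^\top G_\tau v=\sqrt N\ \mathbb E\big[\zeta^\top X_\tau^{-1}\zeta\big],\qquad\zeta=\sum_{i\le\tau}\sqrt{\phi_{k_i}}\,\chi_{k_i}\hat M_i^{1/2}v_i.$$

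We have $X_\tau^{-1}\preceq X_{\tau-1}^{-1}$ for every $g$, so setting $v_\tau=0$ verifies the hypothesis of Lemma 2. Run that lemma with $\eta=\varepsilon/6$. The argument for the first bound in Appendix A.3 gives (12), and hence (1), for every prefix.

*The size.* By Lemma 1, $\sigma_1\le N(m+1)$. For $\tau\ge2$, the inequality $1-1/x\le\log x$ gives

$$\sigma_\tau\le N\,\mathbb E\operatorname{tr}\big((X_\tau-X_{\tau-1})X_\tau^{-1}\big)\le N\,\mathbb E\log\frac{\det X_\tau}{\det X_{\tau-1}}.$$

Since $X_1\succeq\lambda\phi_{k_1}I$ and $X_n\preceq2\sum_{i\le n}\phi_{k_i}I$,

$$\sum_{\tau\le n}\sigma_\tau\le N(m+1)\Big(1+\log\frac2\lambda+\mathbb E\log\sum_{i\le n}\frac{\phi_{k_i}}{\phi_{k_1}}\Big).$$

Now $\phi_{k_i}/\phi_{k_1}\le\exp(\sqrt s\,(k_i-k_1)^\top g+\rho/2)$, and $\mathbb E\max_{i\le n}k_i^\top g\le\sqrt\rho\,\min\{\sqrt{2\log n},\sqrt d\}$. By (6), $\sqrt s\le1+2\sqrt{\rho/d}$. The last expectation in the display is therefore at most

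$$\log n+\rho/2+\sqrt{2\rho\log n}+2\rho\le2\log n+3\rho.$$

Lemma 2(i) completes the proof. □

### B.2 Proof of Theorem 3(b)

*The sequence.* Take the graph block on the points of Lemma 5, and call its numerator $A^\circ(q)$. The block has $n_0=L\binom\nu2\le m^2N_d\le\sqrt n$ pairs. Put $J=\lfloor\log_2(n/n_0)\rfloor\ge c\log n$. The sequence begins with the anchor. For $j=0,\dots,J-1$, phase $j$ then presents $2^j$ copies of the block. This uses at most $n$ pairs, and we pad the sequence with zero values.

*The ends of the phases.* After phase $j$, the numerator is

$$e_me_m^\top+(2^{j+1}-1)A^\circ(q)\succeq e^{-2\rho}I,$$

and the denominator is at most $ne^\rho$. Thus $\mathrm{Attn}(q)\succeq\lambda I$, and causal weights form a $(2\varepsilon,0)$-coreset of this prefix. Rescale all weights so that the anchor has weight one. By Lemma 3, the numerator at the end of every phase has relative error at most $6\varepsilon$.

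*One phase.* Subtract the numerators before and after phase $j$, and restrict to the first $\nu$ coordinates. The weighted numerator of phase $j$ differs from $2^jA^\circ(q)$ by a matrix $F$ with

$$\pm F\preceq6\varepsilon(2^{j+1}+2^j)A^\circ(q)=18\varepsilon\cdot2^jA^\circ(q).$$

Average the weights over the $2^j$ copies. This does not increase the number of nonzero weights, and it gives weights on one block that satisfy Lemma 4 with $\delta=18\varepsilon\le1/2$. Since $m\ge\varepsilon^{-2}$, each phase contains at least $c\,N_{d-1}m/\varepsilon^2$ nonzero weights. Summing over the $J$ phases proves the claim. □
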